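\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=0.95in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\myparagraph#1{\vspace{4pt}\noindent{\bf #1~~}}
\def\calL{{\cal L}}
\def\calR{{\cal R}}
\def\tO{\widetilde O}

\title{\Large\bf Inference in pattern-based CRFs with polylogarithmic\\ dependence on the pattern length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em pattern-based Conditional Random Field} assigns to a string $x_1\ldots x_n$ over an alphabet $D$ an energy in which every occurrence of a word from a set $\Gamma$ contributes a position-dependent cost. Known general algorithms for (i) the partition function, (ii) marginals and (iii) the MAP take at least $nP$ steps. Here $P$ is the number of distinct prefixes of the words, which can be as large as their total length.

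We show that this linear dependence on the word lengths can be avoided in all three tasks, for costs of arbitrary sign. Let $m=|\Gamma|+|D|$, let $\ell$ be the maximum word length, and let $\kappa\le|\Gamma|^2$ count the pairs of words in which one contains the other. Our algorithms use $\tO(n(m+\kappa))$ operations, where $\tO$ hides powers of $\log(m\ell)$. For every $\delta>0$ there is a constant $k$ such that $\tO(nm^{1+\delta})$ operations suffice whenever $n\ge\ell m^k$. For $D\subseteq\Gamma$ this is almost linear in the number of input costs. We also compute the MAP in $O(nP)$ time, which removes the factor $\min\{|D|,\log(\ell+1)\}$ from the bound of Takhanov and Kolmogorov.
\end{abstract}

In {\em sequence labeling} one observes data $z$ and looks for a string $x=x_1\ldots x_n$ of labels from a finite set $D$. A Conditional Random Field (CRF) models this string by a distribution $p(x|z)=\frac1Z\exp\{-E(x|z)\}$. The CRF is {\em pattern-based} \cite{Ye,TK} if, for some set $\Gamma$ of non-empty words,
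\begin{equation}
E(x|z)=\sum_{\alpha\in\Gamma}\;\sum_{[i,j]\subseteq[1,n]\,:\;x_i\ldots x_j=\alpha}\psi^\alpha_{ij}(z).
\label{eq:energy}
\end{equation}
The costs $\psi^\alpha_{ij}(z)$ are arbitrary real numbers. The model is attractive because a long word needs no more parameters than a short one: there are at most $n|\Gamma|$ costs, whatever the lengths. We ask whether long words are also cheap for inference.

\myparagraph{Inference}
The tasks are to compute the partition function $Z$, the marginals $p(x_i\ldots x_j=\alpha\,|\,z)$ for all terms of \eqref{eq:energy}, and a labeling of minimum energy (MAP). Let $L$ and $\ell$ be the total and the maximum length of the words in $\Gamma$, and let $P\le L$ be the number of their distinct non-empty prefixes.

Improving on Ye et al.~\cite{Ye}, Takhanov and Kolmogorov \cite{TK} solved the three tasks in time $O(nP)$, $O(nL\ell)$ and $O(nP\min\{|D|,\log(\ell+1)\})$. Vieira et al.~\cite{VCE} pointed out that marginals in such models can be obtained by differentiating the computation of $Z$, which lowers the second bound to $O(nP)$. The algorithm of Svete et al.~\cite{Svete} for automata with failure arcs gives $O(nP\log|D|)$ for the MAP. All these methods keep a message for every prefix at every position, so for generic words of length $\ell$ they take about $n|\Gamma|\ell$ steps or more.

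To state our result, put
$$
m=|\Gamma|+|D|,\qquad \Lambda=\log_2(m\ell),\qquad
\kappa=|\{(\beta,\alpha)\in\Gamma^2\:|\:\beta\mbox{ is a proper subword of }\alpha\}|.
$$
Subwords are always contiguous. Let $\omega_k$ be the exponent of multiplying a $q\times q$ complex matrix by a $q\times q^k$ one. Thus $O(q^{\omega_k+\delta})$ arithmetic operations suffice for this product, for every $\delta>0$.

\begin{theorem}\label{th:main}
Let $T=n\kappa\Lambda$. For arbitrary real costs, there are deterministic algorithms that compute
\begin{itemize}
\item[(a)] the partition function and all marginals in time $O(nm\Lambda^2+T)$;
\item[(b)] a MAP labeling in time $O(nm\Lambda^3+T)$;
\item[(c)] a MAP labeling in time $O(nP)$, after an $O(L\Lambda^2)$ preprocessing of $\Gamma$ alone.
\end{itemize}
For any fixed integer $k\ge1$ and $\delta>0$, if $n\ge\ell m^k$ then (a) and (b) also hold with $T=nm^{\omega_k-k+\delta}\Lambda$.
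\end{theorem}

Writing $\tO$ to hide powers of $\Lambda$, we get the following bounds for all three tasks.
\begin{itemize}
\item $\tO(nm^2)$ on every instance. For a bounded number of words and letters the time drops from $\Theta(n\ell)$ to $O(n\log^3\ell)$.
\item $\tO(nm)$ if $\kappa=O(m)$. This holds, for example, if $|D|$ is bounded and no word with two or more letters lies inside another word.
\item $\tO(nm^{\omega-1+\delta})$ if $n\ge\ell m$. Here $\omega=\omega_1<2.372$ \cite{ADVXXZ}, and a recent preprint \cite{OpenAI} gives $\omega\le9/4$.
\item $\tO(nm^{1+\delta})$ if $n\ge\ell m^{k}$ for a suitable $k=k(\delta)$. This uses the theorem of Lotti and Romani \cite{LR} that $\omega_k-k\to1$ as $k\to\infty$.
\end{itemize}
When $D\subseteq\Gamma$ and $n\ge 2\ell$ the input contains $\Theta(nm)$ costs, so the second and fourth bounds are almost optimal. Remark 1 in Section~\ref{sec:Z} explains why matrix multiplication appears.

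We count exact operations on real numbers at unit cost, as in \cite{TK}. Roots of unity are assumed to be available, and part (a) evaluates $\exp$. We make no claim about numerical stability or about general semirings. The bound $O(nP)$ remains the better one if the words are short, or if $n$ is small and $\kappa$ is comparable to $P$. By (c), that bound now holds for all three tasks.

\myparagraph{Approach}
We split $[1,n]$ into dyadic blocks. Up to $L$ placed words may meet a block $I$, but only $O(m|I|)$ of them begin or end in it. A word that passes over the whole block matters for just one labeling of the block, namely the one that spells the word. We therefore ignore such a word until we reach a block that contains one of its endpoints. There we delete this one labeling and put it back with the correct boundary information. For $Z$, a deletion is a subtraction. For the MAP we list labelings lazily in order of cost and skip the deleted ones, and we show that each skip takes polylogarithmic time.

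\myparagraph{Related work}
The closest work is \cite{TK}, whose notation we keep. Its Section 7.1 uses the Fast Fourier Transform (FFT), in the manner of Fischer and Paterson \cite{FP}, to evaluate the energy of one word at all shifts. This speeds up the MAP for certain sets $\Gamma$ when all costs are non-positive, at a price that depends on the number of overlaps between words. Section~\ref{sec:fft} builds on that idea. Correcting a sum by subtracting exceptional terms is also used in \cite{TK}. Inclusion--exclusion likewise underlies the cluster method of Goulden and Jackson \cite{GJ}, which treats position-independent weights by a linear system with one unknown per word. Takhanov \cite{T23} replaces words by predicates; his running times depend on a closure of $\Gamma$ that includes all prefixes.

We use several other standard tools: names of subwords \cite{KMR}, path copying in trees \cite{ST}, reverse-mode differentiation \cite{BS}, and lazy enumeration of best paths \cite{Eppstein,JM,HC}. Our contribution is the decomposition in Section~\ref{sec:network} and its evaluation for the MAP in Section~\ref{sec:map}.

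\section{Notation and preliminaries}\label{sec:prelim}
We use the following conventions.
\begin{itemize}
\item A {\em pattern} is a word placed on an interval of positions. $\Pi^\circ$ is the set of all placements of words from $\Gamma$ inside $[1,n]$, and $c_\alpha\in\mathbb R$ is the cost of $\alpha\in\Pi^\circ$ in \eqref{eq:energy}. Words longer than $n$ can be dropped, so $\ell\le n$ and $L\le nm$.
\item For an interval $I$, $D^I$ is the set of labelings of $I$, and $\alpha|_I$ is the word formed by the letters of pattern $\alpha$ that lie in $I$. The empty word is $\varepsilon$.
\item For $u\in D^I$, $f(u)$ is the sum of $c_\alpha$ over the patterns $\alpha\in\Pi^\circ$ that lie inside $I$ and agree with $u$. In particular $f(x)=E(x|z)$.
\item $\tau$ is the least power of two with $\tau\ge\ell$. We assume that $\tau$ divides $n$. This can be arranged by appending $d<\tau$ positions that meet no pattern, which multiplies $Z$ by $|D|^d$ and does not affect the other two tasks.
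\item A {\em block} is an interval $[i\sigma+1,(i+1)\sigma]\subseteq[1,n]$ with $\sigma\in\{1,2,4,\ldots,\tau\}$. Blocks of length $\tau$ are {\em top blocks}. We write $I=JK$ if $J$ and $K$ are the left and right halves of $I$.
\end{itemize}
The proof of Theorem~\ref{th:main} is divided as follows.

\noindent{\bf Sec.~\ref{sec:network}}: a representation of all labelings that has size $O(nm\Lambda^2)$.\\
{\bf Sec.~\ref{sec:fft}}: an $O(nm\Lambda^2+T)$ algorithm for the values of $f$ that this representation needs.\\
{\bf Sec.~\ref{sec:Z}}: partition function and marginals (part (a)).\\
{\bf Sec.~\ref{sec:map}}: MAP for long patterns (part (b)).\\
{\bf Sec.~\ref{sec:short}}: MAP for short patterns (part (c)).

\myparagraph{Names of subwords}
We use the doubling scheme of Karp, Miller and Rosenberg \cite{KMR}. For each power of two $\sigma$, consider all subwords of length $\sigma$ of words in $\Gamma$. The {\em name} of such a subword is its lexicographic rank among them. All other words of length $\sigma$ have name $\bot$. Names for length $2\sigma$ are found by sorting pairs of names for length $\sigma$, so all names take $O(L\Lambda^2)$ time.

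Given the names of two words of length $\sigma$, binary search finds the name of their concatenation in $O(\Lambda)$ time. Every non-empty subword is covered by a prefix and a suffix whose common length is a power of two. Hence two subwords can be compared lexicographically, or tested for the prefix relation, in $O(1)$ time. We prepare the reversed words in the same way.

\myparagraph{Longest prefixes}
In lexicographic order a word precedes its extensions, and the words with a given prefix are consecutive. This has the following consequence.

\begin{lemma}\label{lemma:prefix}
Let $S$ be a lexicographically sorted set of subwords of words in $\Gamma$, and let $\varepsilon\in W\subseteq S$. In time $O(|W|\log(|S|+1))$ one can cut $S$ into fewer than $2|W|$ intervals so that all words of an interval have the same longest prefix in $W$, and find these prefixes. The same holds for suffixes if $S$ is sorted by reversed words.
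\end{lemma}
\begin{proof}
For each $w\in W-\{\varepsilon\}$ find the interval of its extensions by binary search. The ends of these intervals cut $S$ into at most $2|W|-1$ pieces. Within a piece all words have the same prefixes in $W$. The intervals are nested or disjoint, so a scan of their sorted ends with a stack gives the longest prefix for each piece.
\end{proof}

\myparagraph{Networks}
A {\em network} has a set of {\em entries}, a set of {\em exits}, and a finite set of {\em routes}. Each route has an entry, an exit, a real {\em weight}, and a {\em label}, which is a word. We identify networks whose routes correspond bijectively with these four attributes preserved. A network is {\em explicit} if it is given by a list of its routes. Labels in our lists will be letters or subwords of words in $\Gamma$, so each takes constant space. Larger networks are formed by three operations.
\begin{itemize}
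\item The {\em product} $N_1\cdot N_2$ is defined when the exits of $N_1$ are the entries of $N_2$. Its routes are the pairs $(r,e)$ such that route $r$ of $N_1$ ends where route $e$ of $N_2$ begins. Weights are added and labels are concatenated.
\item The {\em insertion} $N+E$ adds an explicit list $E$ of routes, and possibly new entries and exits.
\item The {\em deletion} $N-E$ removes an explicit list $E$ of distinct routes of $N$.
\end{itemize}
An {\em expression} is a tree with explicit networks at the leaves and these operations at the internal nodes. A list $E$ is stored at its node. The {\em size} of a node is the number of its entries and exits plus the number of routes listed at it. The size of an expression is the sum over its nodes.

\section{Representing labelings by a network}\label{sec:network}
In this section we build a small expression whose routes are the labelings of $[1,n]$. For a block $I$ let
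\begin{eqnarray*}
\calL_I&=&\{\varepsilon\}\cup\{\alpha|_I\::\:\alpha\in\Pi^\circ\mbox{ starts to the left of $I$ and ends in $I$}\},\\
\calR_I&=&\{\varepsilon\}\cup\{\alpha|_I\::\:\alpha\in\Pi^\circ\mbox{ starts in $I$ and ends to the right of $I$}\}.
\end{eqnarray*}
A pattern is determined by its word and one endpoint, so each set has at most $m|I|+1$ elements. For $u\in D^I$ let $\lambda_I(u)$ be the longest prefix of $u$ in $\calL_I$, and let $\rho_I(u)$ be its longest suffix in $\calR_I$.

Define the network $N_I$ with entries $\calL_I$ and exits $\calR_I$ as follows. It has one route for each $u\in D^I$. This route goes from $\lambda_I(u)$ to $\rho_I(u)$ and has weight $f(u)$ and label $u$. For $I=JK$ we will express $N_I$ through $N_J$ and $N_K$, using each of them once.

\myparagraph{Special words}
For $u\in D^J$ and $v\in D^K$ let
\begin{eqnarray*}
W(u)&=&\{\varepsilon\}\cup\{\alpha|_K\::\:\alpha\in\Pi^\circ\mbox{ starts to the left of $I$, ends in $K$, and }\alpha|_J=u\}\;\subseteq\;\calL_K,\\
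W'(v)&=&\{\varepsilon\}\cup\{\alpha|_J\::\:\alpha\in\Pi^\circ\mbox{ starts in $J$, ends to the right of $I$, and }\alpha|_K=v\}\;\subseteq\;\calR_J.
\end{eqnarray*}
We call $u$ {\em special} if $W(u)\ne\{\varepsilon\}$, and $v$ special if $W'(v)\ne\{\varepsilon\}$. At most $m|K|$ patterns end in $K$ and at most $m|J|$ start in $J$. Therefore
\begin{equation}
\sum_{u\text{ special}}|W(u)|+\sum_{v\text{ special}}|W'(v)|\;\le\;2m|I|.
\label{eq:count}
\end{equation}

\noindent{\bf Example 1~} {\em Let $\Gamma=\{011010\}$, $J=[5,6]$ and $K=[7,8]$. The placements on $[2,7]$ and $[3,8]$ give $W(01)=\{\varepsilon,0\}$ and $W(10)=\{\varepsilon,10\}$. The labelings $00$ and $11$ of $J$ are not special.}

\myparagraph{Crossing the middle}
A pattern $\gamma\in\Pi^\circ$ is {\em crossing} if it starts in $J$ and ends in $K$. For $a\in\calR_J$ and $b\in\calL_K$, let $\chi(a,b)$ be the sum of $c_\gamma$ over the crossing patterns such that $\gamma|_J$ is a suffix of $a$ and $\gamma|_K$ is a prefix of $b$.

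Next we define {\em rows} and {\em columns}. A row $\xi$ carries an element $a_\xi\in\calR_J$ and a set $B_\xi\subseteq\calL_K$. A column $\eta$ carries an element $b_\eta\in\calL_K$ and a set $A_\eta\subseteq\calR_J$.
\begin{itemize}
\item Each $a\in\calR_J$ is an {\em ordinary row}, with $a_\xi=a$ and $B_\xi=\calL_K$.
\item Each $b\in\calL_K$ is an {\em ordinary column}, with $b_\eta=b$ and $A_\eta=\calR_J$.
\item For special $u\in D^J$ and $w\in W(u)$ there is a row $\xi=(u,w)$. It has $a_\xi=\rho_J(u)$, and $B_\xi$ consists of the words in $\calL_K$ whose longest prefix in $W(u)$ is $w$.
\item For special $v\in D^K$ and $w\in W'(v)$ there is a column $\eta=(w,v)$. It has $b_\eta=\lambda_K(v)$, and $A_\eta$ consists of the words in $\calR_J$ whose longest suffix in $W'(v)$ is $w$.
\end{itemize}
The {\em crossing network} $C_{J,K}$ has the rows as entries and the columns as exits. It has one route from $\xi$ to $\eta$ if $a_\xi\in A_\eta$ and $b_\eta\in B_\xi$, and none otherwise. This route has weight $\chi(a_\xi,b_\eta)$ and an empty label. For consecutive top blocks $J,K$ we define $C_{J,K}$ in the same way, with ordinary rows and columns only.

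\begin{lemma}\label{lemma:cross}
$C_{J,K}$ is a product of $O(\Lambda)$ explicit networks of size $O(m|J|)$ each. They can be built in time $O(m|J|\Lambda)$. Their weights are obtained from the costs by a fixed sequence of additions and subtractions.
\end{lemma}

\myparagraph{Replacing special routes}
Let $S_J$ and $S_K$ be the lists of routes of $N_J$ and $N_K$ that have special labels. They will be replaced by the following lists.
\begin{itemize}
\item For each row $(u,w)$, list $E_J$ has a route with label $u$ and weight $f(u)$ that ends in this row. Its entry is $uw$ if $w\ne\varepsilon$, and $\lambda_J(u)$ otherwise.
\item For each column $(w,v)$, list $E_K$ has a route with label $v$ and weight $f(v)$ that begins in this column. Its exit is $wv$ if $w\ne\varepsilon$, and $\rho_K(v)$ otherwise.
\end{itemize}
In Algorithm~\ref{alg:build}, network $F_I$ leads from $\calL_I\supseteq\calL_J$ to the rows, and $G_I$ leads from the columns to $\calR_I\supseteq\calR_K$.

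\begin{algorithm}[!h]
\caption{Building an expression for all labelings}\label{alg:build}
\begin{algorithmic}[1]
\STATE for each block $I$ of length 1, list the $|D|$ routes of $N_I$
\STATE for each block $I=JK$, in order of increasing length, form
\begin{equation}
F_I:=(N_J-S_J)+E_J,\qquad G_I:=(N_K-S_K)+E_K,\qquad N_I:=(F_I\cdot C_{J,K})\cdot G_I
\label{eq:rec}
\end{equation}
\STATE with $I_1,\ldots,I_t$ denoting the top blocks from left to right, return
$$N:=N_{I_1}\cdot C_{I_1,I_2}\cdot N_{I_2}\cdots C_{I_{t-1},I_t}\cdot N_{I_t}$$
(crossing networks are expanded by Lemma~\ref{lemma:cross}; long products are bracketed from the left)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:network}
(a) Network $N$ has one entry and one exit. Its routes correspond bijectively to the labelings $x$ of $[1,n]$, and the route for $x$ has label $x$ and weight $f(x)$.\\
(b) The expression has size $O(nm\Lambda^2)$, and its deletion lists contain $O(nm\Lambda)$ routes in total. Each deletion lies in the subexpression of a top block. Such a subexpression has height $O(\Lambda)$ and size $O(m\tau\Lambda^2)$.\\
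(c) Given $f(u)$ for all special words $u$, the expression can be built in time $O(nm\Lambda^2)$. Only its weights depend on the costs. They are obtained from the costs and the given values by a fixed sequence of additions and subtractions.
\end{theorem}

\subsection{Proof of Lemma~\ref{lemma:cross}}
Put $M=m|J|$. Sort $\calL_K$ lexicographically and $\calR_J$ by reversed words. The special words and the sets $W(u)$, $W'(v)$ are found by sorting the restrictions of $O(M)$ patterns. To get $\lambda_J(u)$ for all special $u$, apply Lemma~\ref{lemma:prefix} with $W=\calL_J$ and with $S$ the union of $\calL_J$ and the special words. The values of $\rho_J$, $\lambda_K$ and $\rho_K$ are found likewise.

By Lemma~\ref{lemma:prefix} and \eqref{eq:count}, each set $B_\xi$ and $A_\eta$ is a disjoint union of intervals, with $O(M)$ intervals in all. There are at most $M$ crossing patterns. Each of them defines an interval $A_\gamma\subseteq\calR_J$ of words with suffix $\gamma|_J$ and an interval $B_\gamma\subseteq\calL_K$ of words with prefix $\gamma|_K$, and
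$$\chi(a,b)=\sum_{\gamma\,:\;a\in A_\gamma,\;b\in B_\gamma}c_\gamma .$$
All this takes $O(M\Lambda)$ time.

Sort the columns by $b_\eta$ and make them the leaves of a complete binary tree, adding dummy leaves at the end if necessary. The depth is $O(\Lambda)$. An interval of $\calL_K$ then corresponds to an interval of leaves. Its {\em cover} is the set of maximal nodes all of whose leaves lie in the interval. Each leaf of the interval is in the subtree of exactly one cover node. The cover and its ancestors have at most four nodes at each depth.

Each node holds a real {\em tag}, initially zero, and each leaf also holds a bit, initially off. We let $a$ run through $\calR_J$ in order and maintain the following for each column $\eta$:
\begin{itemize}
\item[($\ast$)] the tags on the path from the root to $\eta$ sum to $\chi(a,b_\eta)$, and the bit of $\eta$ is on exactly when $a\in A_\eta$.
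\end{itemize}
When $a$ enters $A_\gamma$ we add $c_\gamma$ to the tags in the cover of $B_\gamma$, and when $a$ leaves $A_\gamma$ we subtract it. When $a$ enters or leaves an interval of $A_\eta$ we flip the bit of $\eta$. No node is ever overwritten. An update makes new copies of the affected nodes and their ancestors, and shares all other nodes with the previous version.

Once ($\ast$) holds for $a$, we process the rows $\xi$ with $a_\xi=a$. For each interval of $B_\xi$ we make a pruned version of the current tree. To do so, we copy the proper ancestors of the cover and drop from the copies all pointers to children with no leaf in the interval. The pruned version contains exactly the leaves of the interval, with unchanged tags along the paths to them. The sweep then continues from the unpruned version.

Form a graph on the rows, the columns and all node copies, with three kinds of edges:
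\begin{itemize}
\item from a row to the root of each of its pruned versions, with weight $0$;
\item from a node copy to each of its children, with the tag of that copy as weight;
\item from a leaf copy whose bit is on to its column, with the tag of that copy as weight.
\end{itemize}
The intervals of $B_\xi$ are disjoint. So by ($\ast$) there is exactly one path from $\xi$ to $\eta$ if $b_\eta\in B_\xi$ and $a_\xi\in A_\eta$, and none otherwise. Its weight is $\chi(a_\xi,b_\eta)$.

The graph is layered by depth. There are $O(M)$ updates and prunings, and each creates $O(1)$ nodes per layer. The edge sets between consecutive layers are thus the required explicit networks. \qed

\subsection{Proof of Theorem~\ref{th:network}}
\myparagraph{Part (a)}
We first show that \eqref{eq:rec} gives the network $N_I$ defined above. Fix $u\in D^J$ and $v\in D^K$, and put $a=\rho_J(u)$, $b=\lambda_K(v)$.

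A word of $\calR_J$ is a suffix of $u$ if and only if it is a suffix of $a$. A word of $\calL_K$ is a prefix of $v$ if and only if it is a prefix of $b$. Every crossing pattern has $\gamma|_J\in\calR_J$ and $\gamma|_K\in\calL_K$, and so
\begin{equation}
f(uv)=f(u)+\chi(a,b)+f(v).
\label{eq:split}
\end{equation}

Consider the routes of $F_I$ with label $u$. If $u$ is not special there is one, and it ends in the ordinary row $a$. If $u$ is special there is one for each row $(u,w)$. In both cases the routes have weight $f(u)$, their rows satisfy $a_\xi=a$, and their sets $B_\xi$ partition $\calL_K$. Symmetrically, the routes of $G_I$ with label $v$ have weight $f(v)$, their columns satisfy $b_\eta=b$, and their sets $A_\eta$ partition $\calR_J$.

Hence exactly one of these rows has $b\in B_\xi$, and exactly one of these columns has $a\in A_\eta$. So the product in \eqref{eq:rec} has exactly one route with label $uv$. By \eqref{eq:split} its weight is $f(uv)$.

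It remains to check the endpoints of this route. The words of $\calL_I$ of length at most $|J|$ are exactly those of $\calL_J$. A longer word of $\calL_I$ is a prefix of $uv$ precisely when it equals $uw$ for a prefix $w$ of $v$ with $w\in W(u)-\{\varepsilon\}$. Let $w$ be the longest prefix of $v$ in $W(u)$. Then
$$\lambda_I(uv)=\begin{cases}uw&\mbox{if }w\ne\varepsilon,\\ \lambda_J(u)&\mbox{if }w=\varepsilon.\end{cases}$$
If $u$ is not special then $w=\varepsilon$, and the route starts at $\lambda_J(u)$, as required. Suppose that $u$ is special. Since $W(u)\subseteq\calL_K$, the word $w$ is also the longest prefix of $b$ in $W(u)$. So the route passes through row $(u,w)$, and its entry is correct by the definition of $E_J$. The exit is $\rho_I(uv)$ by symmetry.

Now consider line 3. We have $\calL_{I_1}=\calR_{I_t}=\{\varepsilon\}$. A crossing network between top blocks has one route between each row and each column, so each labeling gives exactly one route of $N$. A pattern has length at most $\tau$, and so it lies in one top block or in two consecutive ones. By the argument for \eqref{eq:split}, the weight of the route counts each pattern that occurs in the labeling exactly once.

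\myparagraph{Parts (b) and (c)}
By \eqref{eq:count} and Lemma~\ref{lemma:cross}, the nodes created for a block $I$ have total size $O(m|I|\Lambda)$, are built within the same time, and delete $O(m|I|)$ routes. The endpoints of the special routes were computed in the proof of Lemma~\ref{lemma:cross}. The blocks of any one length partition $[1,n]$, and there are $O(\Lambda)$ lengths. Line 3 adds size $O(nm\Lambda)$, and the names of subwords take time $O(L\Lambda^2)=O(nm\Lambda^2)$. This gives the bounds on size, time and deletions.

In \eqref{eq:rec}, the nodes $N_J$, $N_K$ and $C_{J,K}$ are at most four levels below $N_I$. A path down from a top block passes through at most $\log_2\tau$ such steps and enters at most one crossing network. Its length is therefore $O(\Lambda)$.

Finally, the construction never branches on a cost. Outside the crossing networks, every listed weight is zero, the cost of a one-letter pattern, or $f(u)$ for a special $u$. \qed

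\section{Computing costs of special words}\label{sec:fft}
There are $O(nm\Lambda)$ special words, but they are long, so we cannot afford to evaluate them one at a time. We use the fact that a special word of length $\sigma$ is cut from the first or the last $2\sigma$ letters of a word in $\Gamma$.

\begin{theorem}\label{th:fft}
For either choice of $T$ in Theorem~\ref{th:main}, the values $f(u)$ for all special words of all blocks can be computed in time $O(nm\Lambda^2+T)$. The sequence of arithmetic operations does not depend on the costs.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:fft}}
Fix a power of two $\sigma\le\tau/2$, so that $\sigma<\ell$. For each $\alpha\in\Gamma$ with $|\alpha|>\sigma$, call its prefix and its suffix of length $\min\{2\sigma,|\alpha|\}$ {\em probes}. There are at most $2|\Gamma|$ probes.

Let $u$ be a special word of a left half $J$ of length $\sigma$. It is the restriction of a pattern that starts before $J$ and ends at most $\sigma$ positions after $J$. So $u$ is a subword of a suffix probe. In the same way, a special word of a right half is a subword of a prefix probe. It thus suffices to compute the following numbers, for all probes $y$, blocks $J$ of length $\sigma$ and offsets $t\in[0,|y|-\sigma]$:
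$$e_{y,J}(t)=f(\,y_{t+1}\ldots y_{t+\sigma}\mbox{ placed on }J\,).$$

For $\beta\in\Gamma$ with $|\beta|\le\sigma$ define two sequences indexed by $r\in[0,2\sigma-1]$.
\begin{itemize}
\item $X_{y,\beta}(r)$ is $1$ if $\beta$ occurs in $y$ starting at letter $r+1$, and $0$ otherwise.
\item $Y_{\beta,J}(r)$ is the cost of $\beta$ placed with its first letter at position $\min J+r$, if this pattern belongs to $\Pi^\circ$ and lies inside $J$. Otherwise it is $0$.
\end{itemize}
By the definition of $f$,
$$e_{y,J}(t)=\sum_\beta\sum_{r=0}^{\sigma-1}X_{y,\beta}(t+r)\,Y_{\beta,J}(r).$$
Here $t+r<2\sigma$, so the required numbers are entries of a sum of cyclic correlations of length $2\sigma$. At frequency $\theta$, the discrete Fourier transform of this sum equals
\begin{equation}
\sum_\beta\widehat X_{y,\beta}(\theta)\,\widehat Y_{\beta,J}(-\theta).
\label{eq:freq}
\end{equation}
For each of the $2\sigma$ frequencies this is a matrix product, of format at most $2m\times m$ by $m\times(n/\sigma)$. The transforms of $Y$ and the inverse transforms take $O(nm\Lambda)$ time by the FFT, which is $O(nm\Lambda^2)$ over all $\sigma$. It remains to count the transforms of $X$ and the products.

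\myparagraph{The bound $T=n\kappa\Lambda$}
If $X_{y,\beta}\ne0$, then $\beta$ is a proper subword of the word from which $y$ was cut. So at most $2\kappa$ pairs $(y,\beta)$ matter. They can be listed in time $O(L\Lambda+\kappa)$ with the Aho--Corasick automaton \cite{AC}: from each prefix of a word $\alpha$, follow the output links until a word already reported for $\alpha$ is met.

Each sequence $X_{y,\beta}$ is formed by $O(\sigma)$ comparisons of subwords and transformed in $O(\sigma\Lambda)$ time. Over all $\sigma$ this is $O(\kappa\ell\Lambda)=O(T)$. Direct evaluation of \eqref{eq:freq} takes $O(\sigma\cdot\kappa\cdot n/\sigma)$ multiplications for one $\sigma$, and $O(T)$ in total.

\myparagraph{The bound for $n\ge\ell m^k$}
We transform all sequences $X_{y,\beta}$, in total time $O(m^2\ell\Lambda)=O(nm\Lambda)$. Since $n/\sigma\ge m^k$, each product \eqref{eq:freq} splits into $O(n/(\sigma m^k))$ products of format $m\times m$ by $m\times m^k$. For all $2\sigma$ frequencies these take $O(nm^{\omega_k-k+\delta})$ operations. Summing over $\sigma$ gives $O(T)$. \qed

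\section{Computing partition function and marginals}\label{sec:Z}
For a network $H$ and a real function $g$ on its entries, define a function $gH$ on its exits by
$$(gH)(t)=\sum_{\text{routes $r$ with exit $t$}}g(\mbox{entry of }r)\cdot\exp\{-\mbox{weight of }r\}.$$

\begin{algorithm}[!h]
\caption{Computing $Z$ and the marginals}\label{alg:Z}
\begin{algorithmic}[1]
\STATE compute the costs of special words and build the expression $N$
\STATE compute $Z:=gN$ for $g=1$ recursively, evaluating explicit lists directly and using
\begin{equation}
g(H_1\cdot H_2)=(gH_1)H_2,\qquad g(H+E)=gH+gE,\qquad g(H-E)=gH-gE
\label{eq:eval}
\end{equation}
($g$ is restricted to the entries of $H$, and $gH$ is zero on new exits)
\STATE differentiate lines 1--2 in reverse order; return $Z$ and $-\frac1Z\,\partial Z/\partial c_\alpha$ for all $\alpha\in\Pi^\circ$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:Z}
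Algorithm~\ref{alg:Z} returns the partition function and all marginals in time $O(nm\Lambda^2+T)$.
\end{theorem}
\begin{proof}
Identities \eqref{eq:eval} follow from the definitions of the three operations. By Theorem~\ref{th:network}(a), line 2 yields $\sum_x\exp\{-f(x)\}=Z$. Each node is visited once and takes time linear in its size. By Theorems~\ref{th:network} and \ref{th:fft}, lines 1--2 run within the stated time.

As a function of the costs, this computation is a straight-line program whose steps are additions, subtractions, multiplications and exponentials. (Complex numbers are treated as pairs of reals.) Each step has at most two arguments, and its partial derivatives take $O(1)$ operations. Applying the chain rule from the last step to the first therefore gives all derivatives of $Z$ with a constant factor overhead \cite{BS}. Finally, $-\partial Z/\partial c_\alpha$ is the sum of $\exp\{-f(x)\}$ over the labelings that contain $\alpha$.
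\end{proof}

\myparagraph{Remark 1}
Computing marginals includes a matrix product. Let $A$ be a $0/1$ matrix and $B$ a real matrix, both $q\times q$ with $q\ge2$. Take $D=\{0,\ldots,q\}$ and $n=2q-1$. Let $\Gamma$ consist of the letters, the word $0^q$, and words $\alpha^1,\ldots,\alpha^q$ of length $q$, where the $t$-th letter of $\alpha^r$ is $tA_{rt}$. For $s,t\in[1,q]$ let letter $t$ cost $B_{ts}$ at position $s+t-1$, and let all other costs be zero.

The labels are then independent. On the interval $[s,s+q-1]$, the ratio of the marginals of $\alpha^r$ and $0^q$ is $\exp\{-(AB)_{rs}\}$. So a bound $\tO(nm)$ valid for all instances would give $AB$ in $\tO(q^2)$ operations, counting logarithms as operations.

\section{MAP: $O(nm\Lambda^3+T)$ algorithm}\label{sec:map}
We now look for the lightest route of $N$. A minimum cannot be corrected by subtraction, so each node of the expression must be able to supply its next best route on demand.

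Each node $H$ receives {\em entry costs} $g$ with values in $\mathbb R\cup\{+\infty\}$. The {\em key} of a route is its weight plus the cost of its entry. For an exit $t$, let $H[t]$ be the list of routes with exit $t$ and finite key, in non-decreasing order of keys. Ties are broken by the order in which the rules below produce the routes.

Only an initial segment of each list is stored. A {\em request} to a list appends its next route or marks the list as complete. A node sends a request to a child only when it needs the element just after the stored segment of an incomplete list. To {\em initialize} a node, we initialize its children and then produce the {\bf first two} elements of each of its lists, marking shorter lists as complete. Elements are produced as follows.

\myparagraph{Leaf} The routes are sorted by exit and key during initialization.

\myparagraph{Insertion $H+E$} The child $H$ receives the restriction of $g$, and $E$ is sorted during initialization. The next element for exit $t$ is the better of two candidates: the first unused route of $H[t]$, and the first unused route of $E$ with exit $t$ and finite key. For a new exit $t$, the list $H[t]$ is empty.

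\myparagraph{Deletion $H-E$} The child $H$ receives $g$. To produce an element we continue reading $H[t]$ until we meet a route outside $E$. The routes passed over are {\em skipped}.

\myparagraph{Product $H_1\cdot H_2$} First $H_1$ is initialized with $g$. Then $H_2$ is initialized with $g'$, where $g'(b)$ is the first key in $H_1[b]$, or $+\infty$ if that list is empty.

Fix an exit $t$. Let $e_1,e_2,\ldots$ be the list $H_2[t]$, and let $b_i$ be the entry of $e_i$. We write $\langle i,j\rangle$ for the route formed by the $j$-th element of $H_1[b_i]$ followed by $e_i$. Its {\em successors} are $\langle i,j+1\rangle$ and, if $j=1$, also $\langle i+1,1\rangle$, whenever these exist. We keep a heap for $t$, which initially contains $\langle1,1\rangle$ if it exists. To produce an element, we insert the successors of the previously produced element (if there is one) and extract a route of minimum key.

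\myparagraph{Storing routes}
A stored route has constant size. It holds its entry, its weight, and pointers to the routes from which it was formed. Inside the subexpression of a top block it also holds the name of its label, unless the label is empty. In a product within such a subexpression, either one of the two labels is empty, or their lengths are the same power of two. So the new name is found in $O(\Lambda)$ time.

Deletions are applied only to networks $N_J$, in which different routes have different labels. Special words have names other than $\bot$. Hence membership in a deletion list can be tested by binary search on names, in $O(\Lambda)$ time.

\begin{algorithm}[!h]
\caption{Computing a MAP labeling}\label{alg:map}
\begin{algorithmic}[1]
\STATE compute the costs of special words and build the expression $N$
\STATE initialize the root with entry cost $0$
\STATE return the label of the first route in the list of the root
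\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:map}
(a) Algorithm~\ref{alg:map} returns a labeling of minimum energy.\\
(b) It runs in time $O(nm\Lambda^3+T)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:map}(a)}
We show by induction on the expression that, for any entry costs, each list is produced in sorted order and without omissions or repetitions. This is immediate for leaves, insertions and deletions.

Consider a product. A route $(r,e)$ has finite key exactly when $r$ does, and in that case $e$ has finite key in $H_2$. So the routes with exit $t$ and finite key are exactly the pairs $\langle i,j\rangle$. The key of $\langle i,j\rangle$ is non-decreasing in $j$. By the choice of $g'$, the key of $\langle i,1\rangle$ equals the key of $e_i$ in $H_2$, and so it is non-decreasing in $i$.

The successor relation thus arranges all pairs in a tree with root $\langle1,1\rangle$, and keys do not decrease along its edges. Just before an extraction, the heap contains the topmost pairs of this tree that have not been produced. Its minimum is therefore a minimum among all remaining pairs. This completes the induction, and the claim follows from Theorem~\ref{th:network}(a). \qed

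\subsection{Proof of Theorem~\ref{th:map}(b)}
If a request could be passed to both children of a product, then one skip might cost time proportional to the length of a block. Producing two elements in advance prevents this.

\begin{lemma}\label{lemma:requests}
Apart from at most one request for each route that it skips, a node sends no requests during its initialization, and at most one request while serving a request.
\end{lemma}
\begin{proof}
Leaves send no requests. An insertion examines one element of the child's list for each element that it produces. For its first two elements it looks no further than the second element of that list, which is already stored.

A deletion that skips $s$ routes while serving a request reads at most $s+1$ elements. If it skips $s$ routes of a list during initialization, it reads at most $s+2$ elements, and the first two need no request. (An attempt to read past the end of a list counts as a read.)

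Consider a product, and let $\langle i,j\rangle$ be the previously produced element. Suppose that $j=1$. Its successors need $e_{i+1}$ and the second element of $H_1[b_i]$. The latter was settled when $H_1$ was initialized, so at most one request is sent, to $H_2$. Suppose that $j\ge2$. The only successor needs element $j+1$ of $H_1[b_i]$, and element $j$ is stored. So at most one request is sent, to $H_1$. Initialization involves only $\langle1,1\rangle$, $\langle1,2\rangle$ and $\langle2,1\rangle$, which need no requests.
\end{proof}

Call the exceptional requests in the lemma {\em charged}. A route of a deletion list is skipped at most once at that node, because it lies in at most one list of the child and that list is read once. By Theorem~\ref{th:network}(b) there are $O(nm\Lambda)$ charged requests.

Every other request is the only uncharged request sent while serving some request at the parent node. So all requests fall into chains. Each chain starts with a charged request and descends one level of the expression at each step. It stays inside the subexpression of a top block, and hence has length $O(\Lambda)$. The total number of requests is thus $O(nm\Lambda^2)$.

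The same count for a single top block gives $O(m\tau\Lambda^2)$ requests, and nodes outside the top blocks receive none. So every heap has size polynomial in $m\tau$, and so does every explicit list. The work done at one node for a request, or for a skip, is therefore $O(\Lambda)$. The remaining work of initialization, including sorting, is $O(\Lambda)$ per unit of size. Line 2 thus takes $O(nm\Lambda^3)$ time.

Line 1 takes $O(nm\Lambda^2+T)$ time. Line 3 follows pointers, visits each node at most once, and writes $n$ letters. \qed

\section{MAP: $O(nP)$ algorithm}\label{sec:short}
For short words we use the recursion over prefixes from \cite{Ye}; see also \cite[Remark 2]{TK}. The algorithm of \cite{TK} evaluates it by path queries in a tree and range minimum queries on lists of children. We observe that range minimum queries on a single array are enough.

As in \cite[Sec.~2]{TK}, we may assume that $D\subseteq\Gamma$, which changes $P$ by at most a constant factor. Let $Q$ be the set of the $P+1$ prefixes of words in $\Gamma$, sorted by reversed words. The {\em state} of a word is its longest suffix in $Q$. For $d\in D$ put $Q_d=\{w\in Q\:|\:wd\in Q\}$, and note that $\varepsilon\in Q_d$. For $w\in Q_d$ let $\Delta(wd)$ be the set of words in $Q$ whose longest suffix in $Q_d$ is $w$. Finally, let $\phi_s(\gamma)$ be the total cost of the patterns in $\Pi^\circ$ that end at $s$ and whose words are suffixes of $\gamma$.

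\begin{algorithm}[!h]
\caption{Computing a MAP labeling by range minima}\label{alg:short}
\begin{algorithmic}[1]
\STATE set $M_0(\varepsilon):=0$, and $M_0(\gamma):=+\infty$ for the other $\gamma\in Q$
\STATE for $s=1,\ldots,n$ set $M_s(\varepsilon):=+\infty$ and
$$M_s(\gamma):=\phi_s(\gamma)+\min_{\beta\in\Delta(\gamma)}M_{s-1}(\beta)\qquad\forall\gamma\in Q-\{\varepsilon\}$$
\STATE trace the minimizers back from $\arg\min_\gamma M_n(\gamma)$ and return the last letters of the states
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:short}
Algorithm~\ref{alg:short} is correct. After an $O(L\Lambda^2)$ preprocessing of $\Gamma$ it takes $O(nP)$ time.
\end{theorem}
\begin{proof}
A word of $Q$ is a suffix of $x$ if and only if it is a suffix of the state of $x$. Since $Q$ is closed under taking prefixes, $xd$ has state $wd$ exactly when the state of $x$ lies in $\Delta(wd)$. In that case $f(xd)=f(x)+\phi_s(wd)$, where $s=|xd|$. By induction, $M_s(\gamma)$ is the minimum of $f$ over the labelings of $[1,s]$ with state $\gamma$.

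By Lemma~\ref{lemma:prefix}, the sets $\Delta(\gamma)$ consist of at most $\sum_d2|Q_d|=2P$ intervals of $Q$ in total. These intervals are found once, during preprocessing. An array can be prepared in linear time so that the position of the minimum in any interval is returned in constant time \cite{BFC}. Doing this for $M_{s-1}$ gives all minima of step $s$ in $O(P)$ time. The values $\phi_s$ take $O(P)$ additions by \cite[Lemma 1]{TK}.
\end{proof}

Theorems~\ref{th:Z}, \ref{th:map} and \ref{th:short} together prove Theorem~\ref{th:main}.

\end{document}
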